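\documentclass[onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\F}{\mathbb F_2}
\newcommand{\R}{\mathbb R}
\newcommand{\cB}{\mathcal B}
\newcommand{\cI}{\mathcal I}
\newcommand{\cL}{\mathcal L}
\newcommand{\cX}{\mathcal X}
\newcommand{\cZ}{\mathcal Z}
\newcommand{\Sym}{\mathfrak S}
\newcommand{\BB}{\mathrm{BB}}
\newcommand{\one}{\mathbf 1}

\begin{document}

\title{Exact values of semidefinite programming bounds for binary codes of distance four from balanced splits}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Let $A(n,d)$ be the largest size of a binary code of length $n$ and minimum distance at least $d$. Tseng, Lai and Yu bound $A(n,d)$ by semidefinite programs built on split Terwilliger algebras. We solve these programs, without auxiliary linear constraints, for $d=4$. For every $n\ge13$ and every split, the optimum is the Best--Brouwer bound $2^{n-1}/N$, where $N=4\lceil n/4\rceil$. Our main result is that, for each fixed $k\ge3$, the $k$-point bound of Gijswijt, Mittelmann and Schrijver has exactly the same value whenever $N$ is a sufficiently large multiple of $4^k$. It therefore equals the sphere-packing bound on an infinite arithmetic progression of lengths, although extended perfect codes exist only at powers of two. We also combine a split with integrality to obtain $A(21,4)\le43610$ and $A(22,4)\le87220$.
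\end{abstract}

\section{Introduction}

Most of the best known upper bounds on $A(n,d)$, the largest size of a binary code of length $n$ and minimum distance at least $d$, descend from Delsarte's linear program~\cite{Del73}. For $d=4$, Best and Brouwer~\cite{BB77} used linear programming to prove
\[
A(n,4)\le\BB(n):=\frac{2^{n-1}}{N},\qquad N=4\lceil n/4\rceil .
\]
For $n=N$ this is the sphere-packing bound. If $N$ is a power of two, it is attained by the extended Hamming code and its first three shortenings. For every other $N$ it is not an integer.

Schrijver~\cite{Sch05} strengthened Delsarte's program to a semidefinite program (SDP) on triples of codewords, using the Terwilliger algebra of the Hamming scheme. Laurent~\cite{Lau07} placed it within Lasserre's hierarchy~\cite{Las02}. Gijswijt, Mittelmann and Schrijver~\cite{GMS12} defined a $k$-point bound $A_k(n,d)$ for every $k$ and computed it for $k=4$ in many cases. Tseng, Lai and Yu~\cite{TLY23} split the coordinates into $m$ parts and derived an SDP from the resulting $m$-split Terwilliger algebra. With two parts and a collection of known linear constraints, they obtained $A(18,4)\le6551$.

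Other improvements for $d=4$ come from integrality. They include those of Best~\cite{Bes80}, of Mounits, Etzion and Litsyn~\cite{MEL02,MEL07}, and of Haas~\cite{Haa08}. Recently Chen, Zhu and Long~\cite{CZL26} and Tseng and Yu~\cite{TY26} counted codewords in the cosets of a subspace and proved, among other bounds, $A(21,4)\le43681$. Liu~\cite{Liu26} applied integer convolution kernels at distance six, where he also determined the exact value of an augmented linear program.

Without such input, the computed SDP values at distance four show no progress at all. The values of $A_4(n,4)$ reported in~\cite{GMS12} for $17\le n\le21$ are
\[
3276.800,\quad6553.600,\quad13107.200,\quad26214.400,\quad43690.667,
\]
which agree with $\BB(n)$ to every digit shown. The same stall is noted in~\cite{TLY23} at length $18$. We therefore ask: \emph{can a finer split, or a fixed larger number of points, tell that $N$ is not a power of two?}

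For splits the answer is no. A short averaging argument shows that the optimum does not depend on the split, and we prove that it equals $\BB(n)$ for all $n\ge13$ (Theorem~\ref{thm:three}). Our main result (Theorem~\ref{thm:main}) is that, for every fixed $k\ge3$,
\[
A_k(n,4)=\BB(n)\quad\text{whenever $N$ is a sufficiently large multiple of $4^k$.}
\]
For $k\ge4$, we know of no earlier infinite family of exact values of $A_k(n,4)$ other than those attained by codes.

The proof builds a virtual Hamming code of length $N$. The correlations of a randomly permuted Hamming code can be expressed through splits into $2^r$ equal parts, and the expressions make sense as long as $2^r$ divides $N$. Evaluating such formulas at parameters where no solution exists is an idea of Grigoriev~\cite{Gri01}, developed by Potechin~\cite{Pot19}. In those works each variable involves boundedly many indices, whereas a codeword involves all $N$ coordinates. We handle this by decomposing a polynomial according to the split relative to which it involves only boundedly many coordinates. Each piece is treated by interpolation from powers of two. The interaction between pieces is bounded by the eigenvalue multiplicity argument of Sarnak and Xue~\cite{SX91} and Gowers~\cite{Gow08}.

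A split does help when it is combined with integrality. An integer kernel with different weights on two parts gives $A(21,4)\le43610$ and $A(22,4)\le87220$. The previous bounds were $43681$~\cite{CZL26,TY26} and $87333$~\cite{Bro}.

Section~\ref{sec:prelim} recalls the programs and bounds them from above. Section~\ref{sec:virtual} constructs the virtual code. Section~\ref{sec:four} solves the split SDP and proves the two numerical bounds. Section~\ref{sec:gen} treats $k$ points, and Section~\ref{sec:concl} states what remains open.

\section{Split Terwilliger algebras and their SDPs}\label{sec:prelim}

We write $[n]=\{1,\dots,n\}$ and let $\Sym_n$ be its symmetric group. In $\F^n$, the weight of $v$ is $|v|$, the unit vectors are $e_i$, and $\one$ is the all-one word. The Fourier transform of a function $a$ is $\hat a(\chi)=\sum_va(v)\chi(v)$.

A \emph{split} is a partition of $[n]$. Its \emph{Young subgroup} consists of the permutations that preserve every part. The split Terwilliger algebra consists of the matrices indexed by $\F^n$ that are invariant under this subgroup. Before block diagonalization, the \emph{split SDP} of~\cite[Section V]{TLY23} maximizes $\sum_vR_{v,0}$ over the real matrices $R$ in this algebra such that
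\begin{equation}\label{eq:sdp}
\begin{array}{cl}
\text{(a)}&R_{0,0}=1\ \text{ and }\ R_{u,v}=R_{v,u}=R_{u,u+v};\\
\text{(b)}&0\le R_{u,v}\le R_{u,0}\ \text{ and }\ R_{u,0}+R_{v,0}\le1+R_{u,v};\\
\text{(c)}&R_{u,v}=0\ \text{ if }0<|u|<d;\\
\text{(d)}&R\succeq0\ \text{ and }\ R':=(R_{u+v,0}-R_{u,v})_{u,v}\succeq0.
\end{array}
\end{equation}
With one part, this is Schrijver's SDP.

\begin{proposition}\label{prop:collapse}
For all $n$ and $d$, the optimum of the split SDP does not depend on the split. This remains true if any convex $\Sym_n$-invariant constraints are added.
\end{proposition}

\begin{proof}
The constraints are convex and $\Sym_n$-invariant, and the objective is linear and $\Sym_n$-invariant. So the $\Sym_n$-average of a feasible matrix is feasible and has the same value. This average lies in every split Terwilliger algebra.
\end{proof}

The auxiliary linear constraints in~\cite[Section IV]{TLY23} involve only the $\Sym_n$-average of $R$. Any gain over Schrijver's bound in that program is thus due to those constraints.

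Next we recall the $k$-point bound~\cite{GMS12}. Let $x$ be a real function on the codes $S\subseteq\F^n$ with $|S|\le k$ and minimum distance at least $d$, extended by zero to all other sets. For such a code $S$, let $M_S(x)$ be the matrix $(x(S'\cup S''))$ indexed by the codes $S',S''\supseteq S$ that add at most $(k-|S|)/2$ words to $S$. Then
\[
A_k(n,d)=\max\Big\{\sum_vx(\{v\}):\ x(\emptyset)=1,\ M_S(x)\succeq0\text{ for all }S\Big\}.
\]
One has $A(n,d)\le A_k(n,d)$ and $A_k(n+1,d)\le2A_k(n,d)$ \cite[Propositions 1 and 2]{GMS12}.

We need the Best--Brouwer argument in a form that applies to these programs. Call $a:\F^n\to\R$ \emph{admissible} if $\hat a\ge0$, $a(0)=1$, $a(v)=0$ for $1\le|v|\le3$, and the sum of $a$ over any set of diameter at most $3$ is at most $1$.

\begin{lemma}[after \cite{BB77}]\label{lem:BB}
If $n\ge5$ and $a$ is admissible, then $\sum_va(v)\le\BB(n)$.
\end{lemma}

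\begin{proof}
Restriction to $v_n=0$ preserves admissibility. It keeps at least half of the sum, because $\hat a\ge0$. We may therefore assume $n\equiv1\pmod4$.

Let $E$ be the group of even words. Replace $a$ by the function $a(v)+a(v+e_n)$ on $E$. The new function has the same sum and a nonnegative transform. It equals $1$ at $0$ and vanishes in weight $2$. Put $b_0=0$ and $b_i=\one+e_i$ for $i\in[n]$. The words $b_i$ and $b_i+e_n$ with $i\in[n]$ form a set of diameter $3$, so $\sum_{i\ge1}a(b_i)\le1$.

Every character of $E$ has the form $\chi(v)=(-1)^{v\cdot y}$ with $|y|$ even. Hence
\[
\zeta(\chi):=\sum_{i=0}^n\chi(b_i)=n+1-2|y|\equiv2\pmod4 .
\]
By Fourier inversion,
\[
\sum_\chi(\zeta(\chi)^2-4)\hat a(\chi)=2^{n-1}\Big(\sum_{i,j}a(b_i+b_j)-4\Big)\le2^{n-1}(n-1).
\]
Separating the trivial character gives
\begin{equation}\label{eq:slack}
0\le\sum_{\chi\ne1}(\zeta(\chi)^2-4)\hat a(\chi)\le(n-1)\Big(2^{n-1}-(n+3)\sum_va(v)\Big),
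\end{equation}
and the lemma follows.
\end{proof}

\begin{corollary}\label{cor:upper}
For $n\ge5$ and $k\ge3$, both $A_k(n,4)$ and the optimum of the split SDP with $d=4$ are at most $\BB(n)$.
\end{corollary}

\begin{proof}
Given $R$ as in~\eqref{eq:sdp}, put $a(v)=R_{v,0}$. Then $\hat a\ge0$, since $R+R'=(a(u+v))_{u,v}$.

Given a feasible $x$ of value $M>0$, put $R_{u,v}=M^{-1}\sum_wx(\{w,w+u,w+v\})$ and $a(v)=R_{v,0}$. The constraint $M_\emptyset(x)\succeq0$ gives $\hat a\ge0$ and $\sum_va(v)\ge M$. The constraints $M_{\{w\}}(x)\succeq0$ give $R\succeq0$.

In both cases $R_{v,v}=a(v)$, and $R_{u,v}=0$ for $1\le|u+v|\le3$. Let $\Delta$ have diameter at most $3$. Evaluating the quadratic form of $R$ at $1_{\{0\}}-1_\Delta$ gives $1-\sum_{v\in\Delta}a(v)\ge0$. So $a$ is admissible.
\end{proof}

\section{Balanced splits and a virtual Hamming code}\label{sec:virtual}

Let $N$ be a positive multiple of $4$. Call a subspace $U\subseteq\F^N$ \emph{balanced} if all its nonzero words have weight $N/2$. Let $\cB_r$ be the set of balanced subspaces of dimension $r$. By Fourier inversion, $y_1,\dots,y_r$ is a basis of a balanced subspace $U$ exactly when the map $i\mapsto(y_1(i),\dots,y_r(i))$ takes each value in $\F^r$ equally often. The fibres of this map split $[N]$ into $2^r$ equal parts, which we call the \emph{parts of $U$}. Their Young subgroup is denoted by $Y_U$. It fixes every word of $U$.

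When $2^r\mid N$, put
\[
\nu_r=\frac{N!}{((N/2^r)!)^{2^r}},\qquad p_r=\frac1{\nu_r}\prod_{i=0}^{r-1}(N-2^i).
\]
Thus $\nu_r$ counts the ordered bases of members of $\cB_r$, and $\Sym_N$ permutes these bases transitively.

Let $\cZ$ be the commutative real algebra with a basis element $z_U$ for every balanced $U$, and product $z_Uz_W=z_{U+W}$. Here $z_U$ means $0$ if $U$ is not balanced. For a word $y$ we write $z_y=z_{\langle y\rangle}$, so that $z_0=1$. Let $\cZ_t$ and $\cZ_{\le t}$ be the spans of the $z_U$ with $\dim U=t$ and with $\dim U\le t$. Define a linear functional $\cL$ and elements $f_v$ by
\[
\cL(z_U)=p_{\dim U}\quad(U\text{ balanced}),\qquad f_v=\frac1N\sum_{y\in\F^N}(-1)^{v\cdot y}z_y .
\]
The functional is $\Sym_N$-invariant. The next lemma explains these definitions.

\begin{lemma}\label{lem:real}
Let $N=2^m$ and choose $L\in\cB_m$ uniformly at random. The substitution $z_U\mapsto1[U\subseteq L]$ is an algebra homomorphism, under which $\cL$ becomes the expectation and $f_v$ becomes $1[v\in L^\perp]$.
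\end{lemma}

\begin{proof}
Each $L$ contains $\prod_{i<r}(N-2^i)$ independent $r$-tuples. By transitivity, $\Pr[U\subseteq L]=p_r$ for $U\in\cB_r$. The other assertions are immediate.
\end{proof}

In this case the even words of $L^\perp$ form an extended Hamming code. For every $N$ we therefore put $X_v=f_v$ if $|v|$ is even and $X_v=0$ otherwise, and regard $X_v$ as the indicator that $v$ is a codeword.

We have $z_yz_{y'}=z_{y+y'}z_{y'}$, and $z_y=0$ unless $|y|\in\{0,N/2\}$. It follows that
\begin{equation}\label{eq:f}
f_uf_v=f_uf_{u+v},\qquad f_{v+\one}=f_v,\qquad\sum_{i=1}^Nf_{v+e_i}=1 .
\end{equation}
Let $\Delta=\{e_i,\ e_i+e_N:i\in[N]\}$, a set of $2N$ words that contains $0$. Then~\eqref{eq:f} gives
\begin{equation}\label{eq:X}
X_uX_v=X_uX_{u+v},\qquad\sum_{w\in\Delta}X_{v+w}=1,\qquad\sum_vX_v=\frac{2^{N-1}}N ,
\end{equation}
where the third identity is obtained by summing the second over $v$.

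\begin{lemma}\label{lem:process}
Let $U\in\cB_r$ and $l\ge1$, and suppose $2^{r+l}\mid N$.
\begin{enumerate}
\item[(i)] The numbers $N^{-l}\cL(z_Uz_{y_1}\cdots z_{y_l})/p_r$ form a probability distribution on tuples $(y_1,\dots,y_l)$, generated as follows. Let $W=U+\langle y_1,\dots,y_{i-1}\rangle$. With probability $|W|/N$, choose $y_i$ uniformly from $W$. Otherwise choose $y_i$ uniformly among the words that bisect every part of $W$.
\item[(ii)] $\cL(f_0z_U)=\cL(z_U)$, and $\cL(f_vz_U)=0$ whenever $|v|=2$.
\end{enumerate}
\end{lemma}

\begin{proof}
For $y\notin U$, the space $U+\langle y\rangle$ is balanced exactly when $y$ bisects every part of $U$. There are $\nu_{r+1}/\nu_r$ such words, and $p_{r+1}\nu_{r+1}/\nu_r=(N-2^r)p_r$. This proves (i) for $l=1$, and induction gives the general case.

By (i), $\cL(f_vz_U)/p_r$ is the mean of $(-1)^{v\cdot y_1}$, which is $1$ for $v=0$. Let $|v|=2$. If the two ones of $v$ lie in different parts of $U$, both ways of choosing $y_1$ give mean zero. If they lie in the same part, of size $b=N/2^r$, the mean is $\frac1b-(1-\frac1b)\frac1{b-1}=0$.
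\end{proof}

For a given $t$, call $P\in\cZ_{\le t}$ \emph{null} if $\cL(PP')=0$ for all $P'\in\cZ_{\le t}$.

\begin{corollary}\label{cor:top}
If $4^t\mid N$, then every element of $\cZ_{\le t}$ differs from an element of $\cZ_t$ by a null element.
\end{corollary}

\begin{proof}
Let $U\in\cB_r$ with $r<t$. By Lemma~\ref{lem:process}(ii), the element $N(f_0-1)z_U$ is null. It equals $(2^r-N)z_U$ plus an element of $\cZ_{r+1}$. Now iterate.
\end{proof}

\section{Bounds for distance four}\label{sec:four}

\subsection{The exact value of the split SDP}

For even $h$, let $\kappa_h(j)$ be the mean of $(-1)^{v\cdot y}$, where $v\in\F^h$ has weight $j$ and $y$ is uniform of weight $h/2$. This normalized Krawtchouk value vanishes for odd $j$. For even $j$,
\[
\kappa_h(j)=(-1)^{j/2}\binom{h/2}{j/2}\Big/\binom hj .
\]
On even $j$, the absolute value is symmetric about $h/2$ and decreases towards the middle. In particular $|\kappa_h(j)|\le1/(h-1)$ for $0<j<h$.

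\begin{lemma}\label{lem:deg1}
If $4\mid N$ and $N\ge16$, then $\cL(P^2)\ge0$ for all $P\in\cZ_{\le1}$.
\end{lemma}

\begin{proof}
By Corollary~\ref{cor:top} we may take $P\in\cZ_1$. Put $h=N/2$. The matrix $(\cL(z_yz_{y'}))$ on words of weight $h$ equals $p_1(\mathrm{Id}+(N-2)\Theta)$, where $\Theta$ averages over the words $y'$ that bisect both $y$ and its complement.

The matrix $\Theta$ lies in the Bose--Mesner algebra of the Johnson scheme. For $0\le i\le h$, the $i$th eigenspace of that scheme contains the function
\[
y\mapsto\prod_{l=1}^i\tfrac12\big((-1)^{y(l)}-(-1)^{y(h+l)}\big).
\]
Evaluating at the word supported on $\{h+1,\dots,N\}$ gives the eigenvalue
\[
\theta_i=2^{-i}\sum_j(-1)^{i-j}\binom ij\kappa_h(j)\kappa_h(i-j).
\]
We have $\theta_0=1$, and only even $j$ contribute. Hence $|\theta_i|\le\frac1{2(h-1)}=\frac1{N-2}$ for $0<i<h$. Also $|\theta_h|\le2^{1-h}+\frac12(h-1)^{-2}\le\frac1{N-2}$. So the matrix is positive semidefinite.
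\end{proof}

\begin{lemma}\label{lem:nonneg}
If $4\mid N$ and $N\ge16$, then $\cL(X_uX_v)\ge0$ for all $u,v$.
\end{lemma}

\begin{proof}
Lemma~\ref{lem:real} covers $N=16$, so let $N\ge20$. We may assume that $u$ and $v$ are even. Suppose that one of $u,v,u+v$ has weight $0$, $2$, $N-2$ or $N$. By~\eqref{eq:f} we may take $|u|\in\{0,2\}$. By Lemma~\ref{lem:process}(ii), the value is then $0$ or $\cL(f_v)=(1+(N-1)\kappa_N(|v|))/N\ge0$.

Otherwise all three weights lie in $[4,N-4]$. We have
\begin{equation}\label{eq:pair}
N^2\cL(f_uf_v)=1+(N-1)\sum_{w\in\{u,v,u+v\}}\kappa_N(|w|)+(N-1)(N-2)\eta(u,v),
\end{equation}
where $\eta(u,v)$ is the mean of $(-1)^{u\cdot y+v\cdot y'}$ over the $\nu_2$ bases $(y,y')$ of members of $\cB_2$. For each of the three words $w$,
\[
(N-1)\kappa_N(|w|)\ge(N-1)\kappa_N(6)=-\frac{15}{(N-3)(N-5)}\ge-\frac1{17}.
\]
Parseval's identity and Stirling's bounds give
\begin{equation}\label{eq:parseval}
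\sum_{u,v}\eta(u,v)^2=\frac{4^N}{\nu_2}\le\frac{\pi^2e^{4/(3N)}}{4\sqrt{2\pi}}N^{3/2}<1.06\,N^{3/2}.
\end{equation}

Let the \emph{shape} of $(u,v)$ list, in decreasing order, how often $(u_i,v_i)$ takes each of its four values. The function $\eta$ depends only on the shape, because it is invariant under $\Sym_N$, under $\mathrm{GL}_2(\F)$, and under complementing $u$ or $v$. In the present case the four entries have equal parity, and any two of them sum to at least $4$.

Write $(N)_j=N(N-1)\cdots(N-j+1)$. The shape $(N-6,2,2,2)$ is taken by $(N)_6/2$ pairs. Every other possible shape is majorized by $(N-8,4,4,0)$ or $(N-7,3,3,1)$. Its multinomial coefficient is therefore at least $\min\{(N)_8/576,(N)_7/36\}\ge(N)_6/4$. Such a shape either has at least four orderings, or has equal entries and multinomial coefficient $\nu_2>N^6$. In both cases it is taken by at least $(N)_6$ pairs. For $N\ge20$,
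\[
\frac{1.06\,N^{3/2}(N-1)^2(N-2)^2}{(N)_6}=\frac{1.06\sqrt N(N-1)(N-2)}{(N-3)(N-4)(N-5)}<0.4,
\]
since the expression decreases in $N$ and is below $0.398$ at $N=20$.

For the shape $(N-6,2,2,2)$, the three values of $\kappa_N$ are positive, so~\eqref{eq:parseval} shows that~\eqref{eq:pair} exceeds $1-\sqrt{0.8}>0$. For the other shapes it exceeds $1-3/17-\sqrt{0.4}>0$.
\end{proof}

\begin{theorem}\label{thm:three}
For $d=4$, every $n\ge13$ and every split of $[n]$, the optimum of the split SDP~\eqref{eq:sdp} is $\BB(n)$.
\end{theorem}

\begin{proof}
Let $N=4\lceil n/4\rceil$ and put $R_{u,v}=\cL(X_uX_v)$ for $u,v\in\F^N$. This matrix is $\Sym_N$-invariant. By the last two lemmas it is positive semidefinite and entrywise nonnegative. Lemma~\ref{lem:process}(ii) and~\eqref{eq:X} give (a), (c) and $R_{v,0}=\cL(X_v)$. They also give
\[
R'_{u,v}=\sum_{w\in\Delta\setminus\{0\}}R_{u+w,v+w},\qquad
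1-R_{u,0}-R_{v,0}+R_{u,v}=\sum_{w,w'\in\Delta\setminus\{0\}}R_{u+w,v+w'} .
\]
The first identity shows that $R'$ is positive semidefinite and entrywise nonnegative. Together with (a) and the second identity, this proves (b) and (d). By~\eqref{eq:X}, the objective value is $2^{N-1}/N$.

Now restrict $R$ to the words supported on $[n]$. The constraints are preserved. As in Lemma~\ref{lem:BB}, deleting a coordinate keeps at least half of the objective, so the value is at least $2^{n-1}/N$. Corollary~\ref{cor:upper} gives the reverse inequality.
\end{proof}

\subsection{A split with integer weights}

An integer-valued function whose mean has fractional part $\theta$ has variance at least $\theta(1-\theta)$. Liu~\cite[(17)]{Liu26} applies this to the convolution of a code with an integer kernel, extending~\cite{CZL26,TY26}. We use a kernel that is integral because of a congruence modulo $3$. The new step is to give two parts the weights $1$ and $-2$. This preserves the congruence and makes the transform of the kernel small near the trivial character.

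\begin{proposition}\label{prop:integer}
Let $n\equiv9\pmod{12}$, and suppose there is a code of length $n$, minimum distance at least $4$ and size $M=(1-\delta)\BB(n)>0$. Let $\theta$ be the fractional part of $(n-1)(1-\delta)/6$. Then
\begin{equation}\label{eq:integer}
36\,\theta(1-\theta)\le\frac{n-1}{n+3}\,\Gamma_n\,\delta(1-\delta),\quad\text{where}\quad
\Gamma_n=\max_{\zeta=2,6,\dots,n-3}(\zeta^2-4)\Big(2n+3-\frac{2\zeta^2}{n+1}\Big).
\end{equation}
\end{proposition}

\begin{proof}
We use the notation of the proof of Lemma~\ref{lem:BB}. After replacing its last coordinate by a parity bit, the code $C$ lies in $E$. Choose $T\subset\{0,\dots,n\}$ with $|T|=n/3$. In the group ring $\mathbb Z[E]$ put
\[
\Lambda=\sum_{i=0}^n[b_i],\qquad\Lambda_T=\sum_{i\notin T}[b_i]-2\sum_{i\in T}[b_i].
\]
Then $\Lambda^2\equiv0\pmod2$, and $(\Lambda^2-4)\Lambda_T\equiv\Lambda^3-\Lambda\equiv0\pmod3$. Hence $\phi_T=(\Lambda^2-4)\Lambda_T/6$ has integer coefficients.

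The coefficients of $\Lambda_T$ sum to $1$, so $\phi_T*1_C$ has mean $(n-1)(1-\delta)/6$ on $E$. Put $a=1_C*1_C/M$. By Parseval's identity, the variance bound reads
\begin{equation}\label{eq:var}
36\,\theta(1-\theta)\le4^{1-n}M\sum_{\chi\ne1}(\zeta(\chi)^2-4)^2\,\hat\Lambda_T(\chi)^2\,\hat a(\chi).
\end{equation}
The squares of the coefficients of $\Lambda_T$ sum to $2n+1$. The average of $\hat\Lambda_T(\chi)^2$ over all $T$ is therefore
\[
2n+1+\frac{1-(2n+1)}{n(n+1)}\big(\zeta(\chi)^2-n-1\big)=2n+3-\frac{2\zeta(\chi)^2}{n+1}.
\]
For $\chi\ne1$ we have $|\zeta(\chi)|\le n-3$. Averaging~\eqref{eq:var} over $T$ and applying~\eqref{eq:slack} to the admissible function $a$ gives~\eqref{eq:integer}.
\end{proof}

\begin{theorem}\label{thm:numbers}
$A(21,4)\le43610$ and $A(22,4)\le87220$. Moreover, as $n\to\infty$ with $n\equiv9,10,11$ or $0\pmod{12}$,
\[
A(n,4)\le\big(1-(16-o(1))n^{-3}\big)\BB(n).
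\]
\end{theorem}

\begin{proof}
We have $\Gamma_{21}=57408/11$, attained at $\zeta=14$. A code of length $21$ with $43611$ words would have $\delta=239/131072$ and $\theta=21447/65536$. The left side of~\eqref{eq:integer} would exceed $7.925$, and the right side would be less than $7.916$. Hence $A(21,4)\le43610$.

In general $\Gamma_n\le(n+1)(2n+3)^2/8=(\frac12+o(1))n^3$. If $\delta\le16n^{-3}$, then $\theta=\frac13+o(1)$, and~\eqref{eq:integer} forces $\delta\ge(16-o(1))n^{-3}$. The remaining assertions follow from $A(n+1,4)\le2A(n,4)$.
\end{proof}

\section{Generalization to $k$ points}\label{sec:gen}

Fix $t\ge1$ and let $N$ range over large multiples of $4^t$. We show that $\cL$ is nonnegative on the squares of elements of $\cZ_{\le t}$. The proof uses integers $D_0>D_1>\dots>D_t=0$, independent of $N$, which are chosen in Section~\ref{sub:pos}. Implied constants and the meaning of ``large'' depend only on $t$ and these integers.

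\subsection{Polynomials that involve few coordinates}

Let $0\le r\le t$ and $s=t-r$. Let $\cI_r$ be the set of pairs $\alpha=(I,\sigma)$, where $I\subseteq[N]$ has size $D_r$ and $\sigma:I\to\F^s$. For $K\in\cB_r$ define
\[
F_{K,\alpha}=\sum z_Kz_{y_1}\cdots z_{y_s}\in\cZ_t .
\]
The sum is over all tuples that are linearly independent modulo $K$ and satisfy $(y_1(i),\dots,y_s(i))=\sigma(i)$ for $i\in I$. The map $(K,\alpha)\mapsto F_{K,\alpha}$ is $\Sym_N$-equivariant. Put
\[
H_K=\big(\cL(F_{K,\alpha}F_{K,\beta})/p_r\big)_{\alpha,\beta\in\cI_r}.
\]

\begin{lemma}\label{lem:local}
There is a constant $c_r\ge0$, depending only on $t$, $r$ and $D_r$, such that the following hold for large $N$ and all $K\in\cB_r$.
\begin{enumerate}
\item[(i)] Every eigenvalue of $H_K$ is zero or at least $N^{-c_r}$.
\item[(ii)] If $H_K\xi=0$, then $\sum_\alpha\xi_\alpha F_{K,\alpha}$ is null.
\end{enumerate}
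\end{lemma}

\begin{proof}
We first show that the relevant quantities are rational functions of $N$. Let $W\supseteq K$ be balanced with $\dim W\le r+t$. Index its parts by means of a basis that extends a basis of $K$. Given one or two elements of $\cI_r$, label each coordinate that occurs in them. The label records its part of $W$ and, for each element, its value under $\sigma$ or the fact that it is absent. Call the multiset of labels the \emph{$W$-type}. For large $N$, the types correspond to the $Y_W$-orbits, and they form a finite set independent of $N$.

By Lemma~\ref{lem:process}(i), the numbers
\begin{equation}\label{eq:rational}
N^{-2s}(H_K)_{\alpha,\beta}\qquad\text{and}\qquad N^{-s}\cL(F_{K,\alpha}z_W)/p_{\dim W}
\end{equation}
are probabilities in the process described there. The lemma applies because $r+2s\le2t$ and $\dim W+s\le2t$. The events concern only the linear relations among the words and their values on at most $2D_r$ coordinates. Each probability is thus a finite sum of products of factors
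\[
\frac1N,\qquad1-\frac{2^l}N,\qquad\frac{(b/2)_i\,(b/2)_j}{(b)_{i+j}}\quad\text{with }b=\frac N{2^l},
\]
where $i,j,l$ are bounded. So the numbers~\eqref{eq:rational} are rational functions of $N$, determined respectively by the $K$-type of $(\alpha,\beta)$ and the $W$-type of $\alpha$.

The $Y_K$-invariant matrices indexed by $\cI_r$ form a unital algebra, with a basis of $0/1$ matrices indexed by the $K$-types of pairs. Its structure constants count choices of boundedly many coordinates, so they are polynomials in $N$ for large $N$. Left multiplication by $H_K$ on this algebra therefore has a characteristic polynomial $\lambda^eq_N(\lambda)$ of fixed degree. The coefficients are rational functions of $N$, and we choose $e$ so that $q_N(0)$ is not the zero function. Left multiplication has the same minimal polynomial as $H_K$. Hence, for large $N$, the roots of $q_N$ are exactly the nonzero eigenvalues of $H_K$. In particular they are real.

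If $N$ is a large power of two, then $H_K\succeq0$ by Lemma~\ref{lem:real}. The coefficients of $q_N$ then alternate strictly in sign. A rational function has constant sign for large arguments, so they alternate for all large $N$. Thus all roots of $q_N$ are positive. The sum of their reciprocals is $-q_N'(0)/q_N(0)$, a rational function of $N$, and is therefore at most some $N^{c_r}$. This proves (i).

Since $H_K$ is symmetric, its kernel is spanned by the columns of $q_N(H_K)$. For $\beta\in\cI_r$ and $W$ as above, consider
\[
\sum_\alpha q_N(H_K)_{\alpha,\beta}\,\cL(F_{K,\alpha}z_W)/p_{\dim W}.
\]
Grouping the terms by the $W$-type of $(\alpha,\beta)$ shows that this is one of finitely many rational functions of $N$. It vanishes when $N$ is a large power of two, because a random variable with second moment zero is zero. Hence it vanishes identically. Finally, if $\dim U\le t$, then $F_{K,\alpha}z_U=F_{K,\alpha}z_{K+U}$ and $\dim(K+U)\le r+t$. This proves (ii).
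\end{proof}

\subsection{Large representations of Young subgroups}

For $J\in\cB_j$ and $I\subseteq[N]$, let $\pi_{J,I}$ denote averaging over the subgroup of $Y_J$ that fixes $I$ pointwise. For $j\le r$, put
\[
\cX_r=\cB_r\times\cI_r,\qquad\cX_r^J=\{(K,\alpha)\in\cX_r:K\supseteq J\}.
\]
The group $Y_J$ permutes $\cX_r^J$. We use the Euclidean norm for vectors and the Frobenius norm $\|\cdot\|_{\mathrm F}$ for matrices.

\begin{lemma}\label{lem:mix}
Let $j<r$ and $J\in\cB_j$. Suppose that $g\in\R^{\cX_r^J}$ satisfies $\pi_{J,I}g=0$ for every $I$ of size $D_j$. Let $Q$ be a real $Y_J$-invariant matrix with rows indexed by $\cX_r^J$ and columns indexed by any finite $Y_J$-set. Then
\[
\|Q^{\mathsf T}g\|\le O(N^{-D_j/2})\,\|Q\|_{\mathrm F}\,\|g\|.
\]
\end{lemma}

\begin{proof}
The common kernel $V$ of these operators $\pi_{J,I}$ is a $Y_J$-module, and $QQ^{\mathsf T}$ preserves it. The top eigenspace of $QQ^{\mathsf T}$ on $V$ is a submodule. Its dimension times its eigenvalue is at most $\operatorname{tr}QQ^{\mathsf T}=\|Q\|_{\mathrm F}^2$. It is therefore enough to show that every irreducible submodule of $V$ has dimension $\Omega(N^{D_j})$.

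We use standard facts about Specht modules~\cite[Chapter 2]{Sag01}. Put $b=N/2^j$. An irreducible submodule has the form $\bigotimes_iS^{\lambda^{(i)}}$, with one partition $\lambda^{(i)}$ of $b$ for each part of $J$. Let $\ell_i$ be the length of the first row of $\lambda^{(i)}$.

The stabilizer of a point of $\cX_r^J$ contains the Young subgroup of a split with at most $2^r(2^{t-r}+1)\le2^{t+1}$ parts. By Young's rule, $\ell_i\ge b/2^{t+1}$.

By the branching rule, $S^{\lambda^{(i)}}$ has a nonzero vector fixed by $\Sym_{\ell_i}$. If $\sum_i(b-\ell_i)\le D_j$, some $\pi_{J,I}$ would thus fix a nonzero vector of $V$, which is impossible. So we can choose integers $0\le d_i\le b-\ell_i$ with sum $D_j$.

Take a subdiagram of $\lambda^{(i)}$ made of its first row and $d_i$ further cells. Place $1,\dots,d_i$ at the start of the first row. Any $d_i$ of the remaining $\ell_i$ entries can then be placed below the first row to form a standard tableau. Each such tableau extends to one of shape $\lambda^{(i)}$. The dimension is therefore at least $\prod_i\binom{\ell_i}{d_i}=\Omega(N^{D_j})$.
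\end{proof}

\subsection{Positivity and the value of the $k$-point bound}\label{sub:pos}

\begin{theorem}\label{thm:pos}
Let $t\ge1$. If $N$ is a sufficiently large multiple of $4^t$, then $\cL(P^2)\ge0$ for all $P\in\cZ_{\le t}$.
\end{theorem}

\begin{proof}
\emph{Choice of constants.} For $h\le2t$, the number $\nu_h$ is the largest of at most $(N+1)^{2^h}$ multinomial coefficients whose sum is $2^{hN}$. So there is a constant $\gamma>0$, depending only on $t$, such that
\begin{equation}\label{eq:p}
p_h\ge2^{-hN}\qquad\text{and}\qquad N^{2t}p_h\le N^\gamma2^{-hN}.
\end{equation}
Set $D_t=0$. Once $D_r,\dots,D_t$ are fixed, Lemma~\ref{lem:local} provides $c_r,\dots,c_t$. For $r\ge1$ we then choose
\begin{equation}\label{eq:D}
D_{r-1}\ge2\big(\gamma+D_r+1+\max_{i\ge r}c_i\big).
\end{equation}

\emph{Decomposition.} For $g\in\R^{\cX_r}$, put
\[
\Phi_r(g)=2^{rN/2}\sum_{K,\alpha}g(K,\alpha)F_{K,\alpha},
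\]
and let $g^J$ be the restriction of $g$ to $\cX_r^J$, extended by zero. Call $g$ \emph{reduced} if $\pi_{J,I}g^J=0$ for all $j<r$, all $J\in\cB_j$ and all $I$ of size $D_j$.

Each map $g\mapsto\pi_{J,I}g^J$ is an orthogonal projection. The orthogonal complement of the space of reduced vectors is thus spanned by vectors $g'$ that are supported on some $\cX_r^J$ and fixed by some $\pi_{J,I}$. For such a vector, $\Phi_r(g')$ is a combination of elements $\pi_{J,I}z_U$ with $J\subseteq U\in\cB_t$.

The group defining $\pi_{J,I}$ is transitive on the $(t-j)$-tuples that extend $J$ to a member of $\cB_t$ and have a given restriction $\sigma$ to $I$. So $\pi_{J,I}z_U$ is a multiple of some $F_{J,(I,\sigma)}$, and $\Phi_r(g')$ lies in the image of $\Phi_j$.

The image of $\Phi_t$ is $\cZ_t$. By Corollary~\ref{cor:top} and descending induction on $r$, we may therefore assume that
\[
P=\sum_{r=0}^t\Phi_r(g_r),\qquad\text{with every $g_r$ reduced.}
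\]
Now replace each vector $g_r(K,\cdot)$ by its orthogonal projection onto the range of $H_K$. By Lemma~\ref{lem:local}(ii), this changes $P$ by a null element. The operation commutes with $\Sym_N$ and with every restriction $g\mapsto g^J$, so $g_r$ remains reduced. Put $\rho_r=N^{-c_r/2}\|g_r\|$.

\emph{Estimates.} Let $r\le r'$. Expand $\cL(\Phi_r(g_r)\Phi_{r'}(g_{r'}))$ over $K\in\cB_r$ and $K'\in\cB_{r'}$. There are three kinds of terms.

\emph{1) $K=K'$.} These occur only for $r=r'$. By Lemma~\ref{lem:local}(i) and~\eqref{eq:p}, their sum is
\[
2^{rN}p_r\sum_Kg_r(K,\cdot)^{\mathsf T}H_K\,g_r(K,\cdot)\ge\rho_r^2 .
\]

\emph{2) $K\subsetneq K'$.} Fix $K$ and $\alpha=(I,\sigma)\in\cI_r$. Both $\cL$ and $F_{K,\alpha}$ are invariant under the group defining $\pi_{K,I}$. Since $|I|=D_r$ and $g_{r'}$ is reduced,
\[
\cL\big(F_{K,\alpha}\Phi_{r'}(g_{r'}^K)\big)=\cL\big(F_{K,\alpha}\Phi_{r'}(\pi_{K,I}g_{r'}^K)\big)=0 .
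\]
So these terms cancel exactly.

\emph{3) $J=K\cap K'$ has dimension $j<r$.} For a fixed $J$, these terms sum to $(g_r^J)^{\mathsf T}Q_J\,g_{r'}^J$. Here $Q_J$ is the $Y_J$-invariant matrix on $\cX_r^J\times\cX_{r'}^J$ whose entry is $2^{(r+r')N/2}\cL(F_{K,\alpha}F_{K',\beta})$ if $K\cap K'=J$, and zero otherwise.

An entry vanishes unless $K+K'$ is balanced. In that case Lemma~\ref{lem:process}(i), with $U=K+K'$ and $2t-r-r'$ further words, gives
\[
0\le\cL(F_{K,\alpha}F_{K',\beta})\le N^{2t}p_{r+r'-j}.
\]
By~\eqref{eq:p}, every entry is at most $N^\gamma2^{-(r+r'-2j)N/2}$. There are at most $2^{(r+r'-2j)N}$ pairs $(K,K')$ containing $J$, and $O(N^{2D_r})$ pairs $(\alpha,\beta)$. Hence $\|Q_J\|_{\mathrm F}=O(N^{\gamma+D_r})$. Since $D_j\ge D_{r-1}$, Lemma~\ref{lem:mix} gives
\[
\big|(g_r^J)^{\mathsf T}Q_J\,g_{r'}^J\big|\le O\big(N^{\gamma+D_r-D_{r-1}/2}\big)\,\|g_r^J\|\,\|g_{r'}^J\| .
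\]
A space of dimension at most $t$ has boundedly many subspaces. So the Cauchy--Schwarz inequality gives $\sum_J\|g_r^J\|\,\|g_{r'}^J\|=O(\|g_r\|\,\|g_{r'}\|)$. By~\eqref{eq:D}, the terms of the third kind sum to at most $O(1/N)\rho_r\rho_{r'}$ in absolute value.

Combining the three cases,
\[
\cL(P^2)\ge\sum_r\rho_r^2-O(1/N)\Big(\sum_r\rho_r\Big)^2,
\]
which is nonnegative for large $N$.
\end{proof}

\begin{theorem}\label{thm:main}
Let $k\ge3$. If $N$ is a sufficiently large multiple of $4^k$, then
\[
A_k(n,4)=\frac{2^{n-1}}N\qquad\text{for }N-3\le n\le N.
\]
Consequently, $2^{n-1}/(n+4^k)<A_k(n,4)\le\BB(n)$ for every sufficiently large $n$.
\end{theorem}

\begin{proof}
For a set $S$ of words, put $X_S=\prod_{v\in S}X_v$ and $x(S)=\cL(X_S)$. Consider a product of at most $2k$ factors $X_v$. By~\eqref{eq:X} we have $X_v^2=X_vf_0$. So Lemma~\ref{lem:process}(ii) lets us delete a repeated factor without changing the value of $\cL$. If two factors are indexed by words at distance $1$ or $3$, one of them is zero. If the distance is $2$, then $X_uX_v=X_uf_{u+v}$, and the same lemma shows that $\cL$ vanishes on the product.

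It follows that the entries of $M_S(x)$ are $\cL(X_{S'}X_{S''})$, where $X_{S'},X_{S''}\in\cZ_{\le k}$. By Theorem~\ref{thm:pos} with $t=k$, every $M_S(x)$ is positive semidefinite. Also $x(\emptyset)=1$, and by~\eqref{eq:X} the objective value is $2^{N-1}/N$. Therefore
\[
A_k(n,4)\ge2^{n-N}A_k(N,4)\ge2^{n-1}/N\qquad\text{for all }n\le N.
\]
Corollary~\ref{cor:upper} supplies the upper bounds. For the last assertion, take $N$ to be the least multiple of $4^k$ that is at least $n$.
\end{proof}

\begin{remark}
By~\eqref{eq:f}, the virtual code satisfies $\sum_iX_{v+e_i}=1$ for every odd word $v$. Together with $X_v^2=X_v$, these are the equations of an extended perfect code. For $N$ as in Theorem~\ref{thm:main}, they therefore have no sum-of-squares refutation of degree $2k$. If in addition $3\mid N$, then Theorem~\ref{thm:numbers} gives $A_k(n,4)-A(n,4)\ge(8-o(1))2^n/n^4$ for $N-3\le n\le N$. Rounding the SDP value down is thus far from enough to close the gap.
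\end{remark}

\section{Conclusion}\label{sec:concl}

At distance four, the split SDP equals the Best--Brouwer bound for every split and every $n\ge13$. For fixed $k\ge3$, the $k$-point bound equals it for all large $n$ in four residue classes modulo $4^k$. At these lengths the programs can go lower only with additional constraints, such as those from integrality. Proposition~\ref{prop:integer} shows that a split can supply such a constraint.

We have not proved that $A_k(n,4)=\BB(n)$ for all large $n$ when $k\ge4$. The values computed in~\cite{GMS12} for $N=20$ suggest that this may hold. A proof would need a different construction, since a balanced subspace of dimension $r$ exists only when $2^r\mid N$. We have also not estimated the threshold in Theorem~\ref{thm:main}. It would be interesting to know how fast $k$ must grow, say for $N=3\cdot2^m$, before $A_k(N,4)$ falls below the sphere-packing bound.

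\end{document}
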